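\documentclass[a4paper]{article}
\usepackage[left=1in,right=1in,top=1.3in,bottom=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Conditional Gradient Sliding:\\ A Short Proof via Subproblem Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Takahashi's adaptive conditional gradient sliding method (AdCGS), which attains an accelerated rate with neither projections nor line search.
Our proof rests on one observation: the point returned for one subproblem almost solves the next.
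The error is the squared norm of a single vector, and the stepsize rule bounds the two summands of that vector directly.
We recover both bounds of the theorem, with the same constants, under weaker hypotheses; in particular, the curvature restriction on the stepsize is relaxed by a factor of two.
We also derive the $\mathcal O(\hat L_k/k^2)$ rate and the linear rate of the restarted method.
All proofs are self-contained.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
  \min_{x\in P}\ f(x)
\end{equation}
for a nonempty compact convex set $P\subset\R^n$ and a convex, continuously differentiable $f:\R^n\to\R$.
Fix a minimizer $x^*$.
The function is accessed through a first-order oracle (FOO) and the set through a linear minimization oracle (LMO).
\citet{Tak} introduced AdCGS for this setting.
The main theorem of that paper, Theorem~3.2, bounds the optimality gap for all admissible adaptive stepsizes and all inner tolerances, and every outer convergence rate there is deduced from it.

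\paragraph{Related work:}
AdCGS combines the inner loop of conditional gradient sliding \citep{LZ} with the outer loop of the auto-conditioned fast gradient method (AC-FGM) of \citet{LL}.
The averaged prox-centers of AC-FGM come from the golden ratio algorithm \citep{Mal}, which \citet{ABM} related to extragradient-type methods.
The closest earlier proof is that of \citet[Proposition~1 and Theorem~1]{LL}, which \citet[Appendices~A.2 and~A.3]{Tak} extends to inexact subproblems.
The stochastic analysis of \citet{JL} builds on the same proposition.
Other Lyapunov analyses treat AC-FGM for strongly convex functions \citep{ZY} or a different accelerated method \citep{BK}, in both cases without constraints.

\paragraph{Limitations of Existing Proofs:}
The argument of Li and Lan, and that of Takahashi, has two stages.
The first expands two optimality conditions into squared distances, gives up the distance $\|z_{k+1}-z_k\|^2$ between consecutive subproblem solutions, and ends with a sum of remainders.
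In the second, that distance reappears with the opposite sign when the remainders are estimated.
It must then be split and cancelled by another telescoping sum.
Each stage needs its own derivation for the first iteration.
One is led to ask:
\begin{quote}
  \emph{Can the theorem be proved without tracking the distance between consecutive subproblem solutions?}
\end{quote}

\paragraph{Contributions:}
We show that it can, by comparing the subproblems themselves.
\begin{itemize}
  \item \textbf{Proof:} We bound the suboptimality of $z_k$ in subproblem $k+1$ by the change in the subproblem's gradient at $z_k$.
  This gives a one-step inequality valid for all positive stepsizes and all iterations, including the first.
  For $k\ge2$, one application of $\frac12\|u+v\|^2\le\|u\|^2+\|v\|^2$ absorbs its error.
  Appendices~\ref{app:step} and~\ref{app:main} contain the whole argument.
  \item \textbf{Weaker hypotheses:} The same bounds hold with $\eta_{k+1}\le\tau_k/(2L_k)$ in place of $\eta_{k+1}\le\tau_k/(4L_k)$, and with the growth factor $2(1-\beta)$ in place of $2(1-\beta)^2$.
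\end{itemize}
The individual tools are known.
The stability bound for strongly convex minimization is standard in online learning \citep[see][]{McM}, and inequality~\eqref{eq:hpe} below has the form familiar from the hybrid proximal extragradient method \citep{SS}.
From \citet{Mal} and \citet{LL} we keep the test points in the optimality conditions and the identity for the averaged center.
The final passage to function values is also that of \citet{LL}, and is a form of anytime online-to-batch conversion \citep{Cut,JRGS}.
Our contribution is to replace the two-stage estimate by the stability bound.

\paragraph{Notation:}
Norms and inner products are Euclidean, and $D$ is the diameter of $P$.
The Bregman divergence is $D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge0$.
Along the iterates we write
\[
  g_k:=\nabla f(x_k),\qquad F_k:=f(x_k)-f(x^*),\qquad B_k:=D_f(x_{k-1},x_k).
\]
We read $0/0$ as $0$, and $a/0$ as $+\infty$ when $a>0$.

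\section{The Method for Convex Objective Functions}
We recall AdCGS from \citet{Tak}.

\paragraph{Outer iteration:}
Start from $x_0=y_0=z_0\in P$.
Iteration $k\ge1$ has parameters $\eta_k>0$, $\delta_k>0$, $\tau_k\ge0$ and $\beta_k\in[0,1)$, and the subproblem objective
\[
  \psi_k(z):=\ip{g_{k-1}}{z}+\frac1{2\eta_k}\|z-y_{k-1}\|^2 .
\]
It finds $z_k\in P$ whose Frank--Wolfe gap is at most $\delta_k$, that is,
\begin{equation}\label{eq:gap}
  \ip{\nabla\psi_k(z_k)}{z_k-v}\le\delta_k\qquad\text{for all }v\in P,
\end{equation}
and then sets
\begin{equation}\label{eq:update}
  y_k=(1-\beta_k)y_{k-1}+\beta_kz_k,\qquad x_k=\frac{\tau_kx_{k-1}+z_k}{1+\tau_k}.
\end{equation}

\paragraph{Local Lipschitz estimates:}
The stepsizes are chosen using $L_1:=\|g_1-g_0\|/\|x_1-x_0\|$ and $L_k:=\|g_k-g_{k-1}\|^2/(2B_k)$ for $k\ge2$.
If $B_k=0$, then $x_{k-1}$ minimizes $D_f(\cdot,x_k)$ over $\R^n$, so $g_{k-1}=g_k$ and $L_k=0$.
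In all cases, therefore,
\begin{equation}\label{eq:L}
  \|g_1-g_0\|=L_1\|x_1-x_0\|,\qquad \|g_k-g_{k-1}\|^2=2L_kB_k\quad(k\ge2).
\end{equation}

\paragraph{Cost of the inner loop:}
The point $z_k$ is computed by conditional gradient steps from $u_1=y_{k-1}$.
At $u_t$, one LMO call returns a minimizer $v_t$ of $\ip{\nabla\psi_k(u_t)}{\cdot}$ over $P$.
If $G_t:=\ip{\nabla\psi_k(u_t)}{u_t-v_t}\le\delta_k$, the loop returns $z_k=u_t$.
Otherwise it updates to the minimizer $u_{t+1}$ of $\psi_k$ on the segment $[u_t,v_t]$, which has a closed form.
The following is a version of the standard bound of \citet[Theorem~2.2(c)]{LZ}.
It is needed only to count LMO calls, and is proved in Appendix~\ref{app:cg}.

\begin{theorem}\label{thm:cg}
The $k$-th inner loop makes at most $\lceil4D^2/(\eta_k\delta_k)\rceil$ updates, and it makes one more LMO call than updates.
\end{theorem}

\section{Convergence Analysis for Convex Objective Functions}
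From now on, as in \citet{Tak},
\begin{equation}\label{eq:beta}
  \tau_1=\beta_1=0,\qquad \beta_k=\beta\in(0,1)\quad(k\ge2).
\end{equation}
For $k\ge1$, define
\[
  a_k:=z_k-y_k,\qquad
  q_k:=\eta_{k+1}\bigl(\nabla\psi_{k+1}(z_k)-\nabla\psi_k(z_k)\bigr),\qquad
  V_k:=\frac1{2\beta}\|y_k-x^*\|^2+\frac12\|a_k\|^2 .
\]
The vector $q_k$ measures how much the subproblem changes at $z_k$.
Apart from the tolerances, it is the only source of error in one step.

\begin{proposition}\label{prop:step}
Assume~\eqref{eq:beta}. For arbitrary positive stepsizes and every $k\ge1$,
\begin{equation}\label{eq:step}
  \eta_{k+1}\bigl(\ip{g_k}{z_k-x^*}-\delta_k-\delta_{k+1}\bigr)\le V_k-V_{k+1}+\tfrac12\|q_k\|^2-\|a_k\|^2 .
\end{equation}
\end{proposition}
\begin{proof}[Sketch of Proof]
The point $z_k$ minimizes $\psi_{k+1}$ over $P$ to within $\delta_k+\|q_k\|^2/(2\eta_{k+1})$.
At this price it can replace $z_{k+1}$ in the usual comparison of $\psi_{k+1}(z_{k+1})$ with $\psi_{k+1}(x^*)$.
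Appendix~\ref{app:step} has the full proof.
\end{proof}

Summing~\eqref{eq:step} leads to the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:beta} and
\begin{gather}
  \eta_2\le\eta_1,\qquad 2\eta_2L_1\le1,\label{eq:c1}\\
  \eta_{k+1}\le2(1-\beta)\eta_k,\qquad 2\eta_{k+1}L_k\le\tau_k,\qquad \tau_k\eta_{k+1}\le(\tau_{k-1}+1)\eta_k\qquad(k\ge2).\label{eq:c2}
\end{gather}
Then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ are bounded, and for every $k\ge1$,
\[
  f(x_k)-f(x^*)\le\frac{\E+\Scal_k}{(\tau_k+1)\eta_{k+1}},\qquad
  f(\overline x_k)-f(x^*)\le\frac{\E+\Scal_k}{\sum_{i=2}^{k+1}\eta_i},
\]
where
\begin{gather*}
  \E:=\frac1{2\beta}\|z_0-x^*\|^2+\frac{\eta_2}2\Bigl(\frac{5L_1}2-\frac1{\eta_1}\Bigr)\|z_1-z_0\|^2,\qquad
  \Scal_k:=\sum_{i=1}^k\eta_{i+1}(\delta_i+\delta_{i+1}),\\
  \overline x_k:=\frac{\sum_{i=1}^k\omega_ix_i}{\sum_{i=2}^{k+1}\eta_i},\qquad
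  \omega_i:=(\tau_i+1)\eta_{i+1}-\tau_{i+1}\eta_{i+2}\ \ (i<k),\qquad
  \omega_k:=(\tau_k+1)\eta_{k+1}.
\end{gather*}
\end{theorem}

\begin{remark}[On the hypotheses]
\citet[Theorem~3.2]{Tak} obtains the same conclusion under
\[
  \eta_2\le\min\Bigl\{(1-\beta)\eta_1,\frac1{4L_1}\Bigr\},\qquad
  \eta_{k+1}\le\min\Bigl\{2(1-\beta)^2\eta_k,\frac{\tau_k}{4L_k},\frac{\tau_{k-1}+1}{\tau_k}\eta_k\Bigr\}\quad(k\ge2),
\]
with $\beta>0$.
Since $\eta_2>0$, these conditions force $\beta<1$, and they imply~\eqref{eq:c1} and~\eqref{eq:c2}.
Theorem~\ref{thm:main} thus contains the original theorem.
\end{remark}

The accelerated rate follows by choosing the parameters; see Appendix~\ref{app:rate}.

\begin{corollary}\label{cor:rate}
Assume~\eqref{eq:beta} with $\beta\le1/3$. Let $c\in(0,2]$, let $\tau_k=k/2$ for $k\ge2$, and let
\[
  \eta_k=\begin{cases}
    \min\{(1-\beta)\eta_1,\frac c{4L_1}\},&k=2,\\[2pt]
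    \min\{\eta_2,\frac c{4L_2}\},&k=3,\\[2pt]
    \min\{\frac k{k-1}\eta_{k-1},\frac{c(k-1)}{8L_{k-1}}\},&k\ge4.
  \end{cases}
\]
Put $\hat L_k:=\max\{\frac c{4(1-\beta)\eta_1},L_1,\dots,L_k\}$.
Then $\eta_k\ge ck/(12\hat L_{k-1})$ for $k\ge2$, and for $k\ge1$,
\begin{equation}\label{eq:rate}
  f(x_k)-f(x^*)\le\frac{12\hat L_k}{ck(k+1)}(2\E+2\Scal_k),\qquad
  f(\overline x_k)-f(x^*)\le\frac{2\E+2\Scal_k}{c\sum_{i=2}^{k+1}\frac i{6\hat L_{i-1}}}.
\end{equation}
Moreover, for any $D_0>0$:
\begin{enumerate}
  \item[(i)] if $\delta_k=\frac{D_0^2}{k^{1+\theta}(k+1)}$ with $\theta>0$, then $2\Scal_k\le(1-\beta)(2+\theta)\eta_1D_0^2/\theta$ for all $k$;
  \item[(ii)] if $\delta_k=\frac{D_0^2}{Nk}$ for a fixed integer $N\ge1$, then $2\Scal_N\le3(1-\beta)\eta_1D_0^2$.
\end{enumerate}
\end{corollary}

The case $c=1$, $\beta\le1-\sqrt6/3$ gives Corollaries~3.3 and~3.5 of \citet{Tak}.
In the first bound of~\eqref{eq:rate}, the term $\hat L_k\|z_0-x^*\|^2/(k(k+1))$ coming from $\E$ has coefficient $12/(c\beta)$.
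This exceeds $65$ throughout the earlier range and equals $18$ for $c=2$, $\beta=1/3$, although the first entry of $\hat L_k$ also depends on $c$ and $\beta$.

\section{Linear Rate for Locally Strongly Convex Objective Functions}
Suppose now that $D>0$ and that $f$ is smooth and strongly convex on every compact set.
Fix $L,\mu>0$ such that
\begin{equation}\label{eq:Lmu}
  D_f(x,y)\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2,\qquad D_f(x,y)\ge\frac\mu2\|x-y\|^2\qquad(x,y\in P).
\end{equation}
Any Lipschitz constant of $\nabla f$ on the closed $D$-neighborhood of $P$ serves as $L$ (Appendix~\ref{app:linear}).

The restarted method of \citet[Algorithm~3]{Tak} takes $w_0\in P$, a positive bound $\phi_0\ge f(w_0)-f(x^*)$, and $\gamma\ge8/5$.
Write $\epsilon_s:=2^{-s}\phi_0$.
Stage $s\ge1$ runs $N$ iterations of AdCGS from $w_{s-1}$ and returns $w_s:=x_N$.
It uses the parameters of Corollary~\ref{cor:rate} with $c=1$ and
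\[
  N:=\Biggl\lceil\sqrt{\frac{30\gamma L}\mu\Bigl(\frac1{\beta(1-\beta)}+\frac32\Bigr)}\Biggr\rceil,\qquad
  \delta_k:=\frac{(1-\beta)\epsilon_s}{\mu N\eta_k}.
\]
For some $L_0\in(0,L]$, the first iteration of the stage is tried with $\eta_1=1/(4(1-\beta)L_0\gamma^j)$, $j=0,1,\dots$, until $\eta_1L_1\le2/5$.
Appendix~\ref{app:linear} recovers Theorem~4.1 of that paper by its restart argument.

\begin{theorem}\label{thm:linear}
We have $f(w_s)-f(x^*)\le2^{-s}\phi_0$ for all $s\ge0$.
Accuracy $\epsilon>0$ is thus reached after $S:=\lceil\log_2\max\{\phi_0/\epsilon,1\}\rceil$ stages.
Apart from rejected trials of $\eta_1$, these stages use at most $(N+1)S$ FOO calls and $2NS+16\mu N^2D^2/((1-\beta)\epsilon)$ LMO calls.
For fixed $\beta$ and $\gamma$, the two counts are $\mathcal O(S\sqrt{L/\mu})$ and $\mathcal O(LD^2/\epsilon+S\sqrt{L/\mu})$.
\end{theorem}

\section{Conclusion}
The convergence of AdCGS reduces to a bound on the change between consecutive subproblems.
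Each condition in~\eqref{eq:c2} has one role.
The first controls the change in the proximal term, the second controls the change in the gradient, and the third makes the weights $\omega_i$ nonnegative.

\paragraph{Limitations and future work:}
The improvement concerns the proof and the constants; the orders of the oracle complexities are unchanged.
We do not claim that~\eqref{eq:c1} and~\eqref{eq:c2} are sharp, and we have not tested the larger stepsizes numerically.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:cg}}\label{app:cg}
\begin{proof}
If $D=0$, no update is made.
Otherwise put $C:=D^2/\eta_k$ and $h_t:=\psi_k(u_t)-\min_P\psi_k$, so that $0\le h_t\le G_t$ by convexity.
Every update satisfies
\[
  h_{t+1}\le h_t-\lambda G_t+\lambda^2C/2\qquad\text{for all }\lambda\in[0,1].
\]
The choice $\lambda=1$ gives $h_{t+1}\le C/2$ and $G_t\le h_t+C/2$.
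Suppose that updates $1,\dots,T$ are made.
For $2\le t\le T$ we then have $\delta_k<G_t\le C$, and $\lambda=G_t/C$ gives $h_t-h_{t+1}\ge\max\{h_t,\delta_k\}^2/(2C)$.
Hence
\[
  T-1\le\sum_{t=2}^T\int_{h_{t+1}}^{h_t}\frac{2C\,dh}{\max\{h,\delta_k\}^2}
  <\int_0^\infty\frac{2C\,dh}{\max\{h,\delta_k\}^2}=\frac{4C}{\delta_k}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}
\begin{proof}
Write $\psi=\psi_{k+1}$ and $\eta=\eta_{k+1}$.
For all $u,v$ we have $\psi(u)-\psi(v)=\ip{\nabla\psi(u)}{u-v}-\frac1{2\eta}\|u-v\|^2$.
Since $\nabla\psi(z_k)=\nabla\psi_k(z_k)+q_k/\eta$, condition~\eqref{eq:gap} at $k$ and at $k+1$ gives, for every $v\in P$,
\begin{align*}
  \psi(z_k)-\psi(v)&\le\delta_k+\frac1\eta\Bigl(\ip{q_k}{z_k-v}-\frac12\|z_k-v\|^2\Bigr)\le\delta_k+\frac1{2\eta}\|q_k\|^2,\\
  \psi(z_{k+1})-\psi(x^*)&\le\delta_{k+1}-\frac1{2\eta}\|z_{k+1}-x^*\|^2 .
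\end{align*}
Add these with $v=z_{k+1}$, multiply by $\eta$, and write out $\psi(z_k)-\psi(x^*)$:
\begin{equation}\label{eq:hpe}
  \eta\bigl(\ip{g_k}{z_k-x^*}-\delta_k-\delta_{k+1}\bigr)
  \le\tfrac12\|y_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12\|q_k\|^2-\tfrac12\|a_k\|^2 .
\end{equation}
Since $y_{k+1}=(1-\beta)y_k+\beta z_{k+1}$ and $a_{k+1}=(1-\beta)(z_{k+1}-y_k)$,
\[
  2\beta V_{k+1}\le\|y_{k+1}-x^*\|^2+\beta(1-\beta)\|z_{k+1}-y_k\|^2=(1-\beta)\|y_k-x^*\|^2+\beta\|z_{k+1}-x^*\|^2 .
\]
Thus the first two terms on the right of~\eqref{eq:hpe} add up to at most $V_k-V_{k+1}-\frac12\|a_k\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The iterates lie in $P$, so they are bounded and $F_k\ge0$.
From $a_k=(1-\beta_k)(z_k-y_{k-1})$ we get
\[
  q_k=\eta_{k+1}(g_k-g_{k-1})+(1-r_k)a_k,\qquad\text{where } r_k:=\frac{\eta_{k+1}}{(1-\beta_k)\eta_k}>0 .
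\]
For $k\ge2$, condition~\eqref{eq:c2} gives $|1-r_k|\le1$, and then~\eqref{eq:L} and~\eqref{eq:c2} give
\[
  \tfrac12\|q_k\|^2-\|a_k\|^2\le\eta_{k+1}^2\|g_k-g_{k-1}\|^2=2\eta_{k+1}^2L_kB_k\le\eta_{k+1}\tau_kB_k .
\]
For $k=1$ we have $y_1=z_0$ and $a_1=z_1-z_0=x_1-x_0$, while $r_1\le1$ and $\ell:=\eta_2L_1\le\frac12$ by~\eqref{eq:c1}.
Hence
\[
  \|q_1\|^2\le(1-r_1+\ell)^2\|a_1\|^2\le\bigl(1-r_1+2\ell+\tfrac12\ell\bigr)\|a_1\|^2,
\]
which says that $V_1+\frac12\|q_1\|^2-\|a_1\|^2\le\E$.
Summing~\eqref{eq:step} and using $\tau_1=0$ and $V_{k+1}\ge0$, we obtain
\[
  \sum_{i=1}^k\eta_{i+1}\bigl(\ip{g_i}{z_i-x^*}-\tau_iB_i\bigr)\le\E+\Scal_k .
\]
By~\eqref{eq:update}, $z_i=x_i+\tau_i(x_i-x_{i-1})$, so the definition of $B_i$ and convexity give
\[
  \ip{g_i}{z_i-x^*}-\tau_iB_i=\ip{g_i}{x_i-x^*}+\tau_i(F_i-F_{i-1})\ge(\tau_i+1)F_i-\tau_iF_{i-1}.
\]
Therefore $\sum_{i=1}^k\omega_iF_i\le\E+\Scal_k$.
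The weights $\omega_i$ are nonnegative by~\eqref{eq:c2}, and their sum is $\sum_{i=2}^{k+1}\eta_i$.
Keeping only the term $i=k$ proves the first bound, and Jensen's inequality proves the second.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
\begin{proof}
The ratio $(\tau_{k-2}+1)/\tau_{k-1}$ equals $1$ for $k=3$ and $k/(k-1)$ for $k\ge4$, so it is at most $4/3\le2(1-\beta)$.
Together with $c\le2$, this shows that the rule satisfies~\eqref{eq:c1} and~\eqref{eq:c2}.
The rule can be written as
\[
  \eta_2=\frac c{4\hat L_1},\qquad\eta_3=\frac c{4\hat L_2},\qquad
  \frac{\eta_k}k=\min\Bigl\{\frac{\eta_{k-1}}{k-1},\ \frac{k-1}{8k}\cdot\frac c{L_{k-1}}\Bigr\}\quad(k\ge4).
\]
As $\frac{k-1}{8k}\ge\frac1{12}$ for $k\ge4$, induction gives $c/(12\hat L_{k-1})\le\eta_k/k\le\eta_2/2$ for all $k\ge2$.
The lower bound, $\tau_k+1\ge k/2$ and Theorem~\ref{thm:main} yield~\eqref{eq:rate}.
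The upper bound yields
\[
  2\Scal_k\le(1-\beta)\eta_1\sum_{i=1}^k(i+1)(\delta_i+\delta_{i+1}).
\]
In case (i), the sum is at most $D_0^2(1+2\sum_{i\ge2}i^{-1-\theta})\le D_0^2(1+2/\theta)$.
In case (ii), each summand is at most $3D_0^2/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
We first justify the choice of $L$ stated after~\eqref{eq:Lmu}.
For $x,y\in P$, put $e:=\nabla f(x)-\nabla f(y)$.
The point $x-e/L$ is within distance $D$ of $x$, so the descent lemma for $D_f(\cdot,y)$ gives
\[
  0\le D_f(x-e/L,y)\le D_f(x,y)-\frac{\|e\|^2}{2L}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Adding each inequality in~\eqref{eq:Lmu} to its copy with $x$ and $y$ exchanged shows that $\nabla f$ is $L$-Lipschitz on $P$ and that $\mu\le L$.
Hence $L_k\le L$ for all $k$, and the search for $\eta_1$ terminates.
It stops either with $j=0$ or with $\gamma\eta_1>2/(5L)$.
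In both cases $\hat L_N\le5\gamma L/(8(1-\beta))$.

The claim holds for $s=0$. Suppose that $f(w_{s-1})-f(x^*)\le2\epsilon_s$.
Then $\|w_{s-1}-x^*\|^2\le4\epsilon_s/\mu$ by~\eqref{eq:Lmu} and the optimality of $x^*$.
In stage $s$, the condition $\eta_1L_1\le2/5$ therefore gives $\E\le2\epsilon_s/(\beta\mu)$, and $\eta_{i+1}\le2\eta_i$ gives $\Scal_N\le3(1-\beta)\epsilon_s/\mu$.
By~\eqref{eq:rate},
\[
  f(w_s)-f(x^*)\le\frac{30\gamma L}{\mu N^2}\Bigl(\frac1{\beta(1-\beta)}+\frac32\Bigr)\epsilon_s\le\epsilon_s .
\]

Each stage calls the FOO at $x_0,\dots,x_N$.
By Theorem~\ref{thm:cg}, each of the $N$ iterations of stage $s$ calls the LMO at most $2+4\mu ND^2/((1-\beta)\epsilon_s)$ times.
The stated counts follow from $\sum_{s=1}^S1/\epsilon_s\le4/\epsilon$ and $N=\mathcal O(\sqrt{L/\mu})$.
\end{proof}

\end{document}
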